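# The Demiclosedness Spectrum of Lipschitz Pseudocontractive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask for which real $\lambda$, and at which points $y$, the operator $\lambda I-T$ can fail to be demiclosed when $T$ is an $L$-Lipschitz pseudocontractive self-map of a closed convex set $C$ in a Hilbert space $H$. Let $H$ be separable and infinite-dimensional. For $C=H$, the possible sets of failing pairs $(\lambda,y)$ are exactly the $F_\sigma$ subsets of $(-L,1)\times H$. If $C$ has nonempty interior, the possible sets of failing $\lambda$ are exactly the analytic subsets of $(-L,1)$ or of $(-L,1]$, depending on $L$ and on the boundary of $C$. In an arbitrary Hilbert space, we characterize the sets $C$ on which $I-T$ is demiclosed at every point for every continuous pseudocontractive self-map $T$. For each such map on any $C$, the exceptional points of $I-T$ form a $\sigma$-porous set, which can be dense.

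## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. An operator $G:C\to H$ is *demiclosed at $y$* if
$$x_n\in C,\quad x_n\rightharpoonup x,\quad Gx_n\to y\quad\Longrightarrow\quad Gx=y.$$
It is *demiclosed* if this holds for every $y\in H$. This property is the usual way of identifying the weak cluster points of a fixed point algorithm.

Browder [1] proved that $I-T$ is demiclosed when $T$ is nonexpansive. For pseudocontractive self-maps, the standard result is that $I-T$ is demiclosed at zero [2,3]. More recent principles treat several operators or a varying parameter [4–6]. All of these are sufficient conditions.

Our starting point is the work of Yao, Postolache and Yao [7] on pseudomonotone variational inequalities and pseudocontractive operators. Their proof uses demiclosedness of $I-T$ at zero. Their Lemma 4(ii), however, is printed as the claim that a continuous pseudocontraction $T$ is *itself* demiclosed, and at *every* point. Both the operator and the point have changed. This suggests studying the sets
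$$\mathcal F(T)=\{(\lambda,y)\in\mathbb R\times H:\ \lambda I-T\text{ is not demiclosed at }y\},$$
$$\Sigma(T)=\{\lambda\in\mathbb R:\ \lambda I-T\text{ is not demiclosed}\}.$$
We call $\Sigma(T)$ the *demiclosedness spectrum*. It is empty for bounded linear operators. The printed lemma says that $0\notin\Sigma(T)$, while the proof in [7] needs $(1,0)\notin\mathcal F(T)$.

The purpose of this paper is to determine which sets occur. For $L$-Lipschitz pseudocontractions in a separable infinite-dimensional space, Theorem 1 describes all sets $\mathcal F(T)$ when $C=H$. Theorem 2 describes all sets $\Sigma(T)$ when $C$ has interior points. In particular, the spectrum of a smooth nonexpansive map need not be a Borel set. Theorems 3 and 4 concern $\lambda=1$ on arbitrary closed convex sets. They show exactly on which sets the principle for continuous pseudocontractions extends from zero to all points, and that it always extends to a residual set of points.

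The closest results in form concern eigenvalues of linear operators. Point spectra are $F_\sigma$ sets in separable reflexive spaces [8], and can be arbitrary bounded analytic sets in separable Banach spaces [9]. To our knowledge, the sets $\mathcal F(T)$ and $\Sigma(T)$ have not been studied before.

## 2. Preliminaries

An operator $T$ is pseudocontractive if $I-T$ is monotone, that is,
$$\langle Tx-Tx',x-x'\rangle\le\|x-x'\|^2\quad\text{for all }x,x'.$$
Fix $L\ge1$. For brevity, an $L$-Lipschitz pseudocontractive operator is called *admissible*. We use the following notation.

- $B$ is the closed unit ball, and $P_K$ is the metric projection onto $K$.
- $N_C(p)=\{\nu:\langle\nu,x-p\rangle\le0\ \ \forall x\in C\}$ is the normal cone.
- A point $p\in C$ is a *Kadec–Klee point* of $C$ if every sequence in $C$ that converges weakly to $p$ converges strongly.
- A *witness* for $(\lambda,y)\in\mathcal F(T)$ is a sequence $x_n\rightharpoonup x$ in $C$ with $\lambda x_n-Tx_n\to y\ne\lambda x-Tx$.

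If $T$ is continuous, a witness is bounded and has no strongly convergent subsequence. Conjugating $T$ by a translation or a dilation changes neither admissibility nor $\Sigma(T)$.

**Lemma 1** ([1]). *If $S:C\to H$ is nonexpansive, then $I-S$ is demiclosed.*

**Lemma 2** ([10, Section 14]). *The projection to $\mathbb R$ of a Borel subset of $\mathbb R\times X$, with $X$ Polish, is analytic. Every analytic subset of $\mathbb R$ is the projection of a closed subset of $\mathbb R\times\mathbb N^{\mathbb N}$. There are analytic sets that are not Borel.*

**Lemma 3.** *A map on a convex set is admissible if every segment splits into finitely many subsegments on which it is admissible. A $C^1$ map is admissible on a convex set if $\|DT\|\le L$ and $\langle DT\,v,v\rangle\le\|v\|^2$ there for all $v$.*

**Proof.** On a segment with unit direction $e=(x-x')/\|x-x'\|$, the two conditions read $\|Tx-Tx'\|\le L\|x-x'\|$ and $\langle Tx-Tx',e\rangle\le\|x-x'\|$. Both can be summed or integrated along the segment. □

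The next lemma is a variant of the monotonicity of saddle operators [11].

**Lemma 4.** *Let $\nu\in H$ and $h(x)=-\langle\nu,x\rangle$. Let $\psi:H\to\mathbb R$ be convex and $g(x)\in\partial\psi(x)$. Then $V(x)=h(x)g(x)+\psi(x)\nu$ is monotone on $\{h\ge0\}$.*

**Proof.** The subgradient inequality gives
$$\langle V(x),x'-x\rangle\le h(x)\psi(x')-\psi(x)h(x').$$
Add the same inequality with $x$ and $x'$ exchanged. □

## 3. Main Results

We first collect the restrictions on $\mathcal F(T)$. The argument for (ii) is Minty's [12], and its last assertion is the known principle at zero.

**Proposition 1.** *Let $T:C\to C$ be continuous and pseudocontractive.*

1. *$\Sigma(T)\subset(-\infty,1]$. If $T$ is $L$-Lipschitz, then $\Sigma(T)\subset(-L,1]$. If $T$ is nonexpansive, then $1\notin\Sigma(T)$.*
2. *If $x_n\rightharpoonup p$ is a witness for $(1,y)$, then $p$ is not a Kadec–Klee point and $N_C(p)\cap(C-C)\ne\{0\}$. Moreover, $y\neq0$.*
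3. *If $H$ is separable, then $\mathcal F(T)$ is an $F_\sigma$ set and $\Sigma(T)$ is analytic.*

We refer to these parts as (i)–(iii).

**Proof.** (i) For $\lambda>1$, the operator $\lambda I-T$ is strongly monotone, so a witness would be a Cauchy sequence. For $|\lambda|\ge L$, apply Lemma 1 to $T/\lambda$.

(ii) Put $A=I-T$ and $\nu=y-Ap\ne0$. Passing to the limit in the monotonicity inequality gives $\langle y-Ac,p-c\rangle\ge0$ for all $c\in C$. Replace $c$ by $p+t(c-p)$, divide by $t$ and let $t\downarrow0$. This yields $\nu\in N_C(p)$.

Since $Tx_n\rightharpoonup p-y$, we have $p-y\in C$. Hence $\nu=Tp-(p-y)\in C-C$. The witness shows that $p$ is not a Kadec–Klee point. If $y=0$, then $\|\nu\|^2=\langle\nu,Tp-p\rangle\le0$, a contradiction.

(iii) Let $k\in\mathbb N$, and let $D$ be a closed ball with rational radius and centre in a fixed countable dense set. Let $\mathcal F_{k,D}$ consist of the pairs $(\lambda,y)$ such that

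- (a) some sequence $x_n\in C\cap kB$ converges weakly to a point of $D$ and satisfies $\lambda x_n-Tx_n\to y$;
- (b) $\|\lambda z-Tz-y\|\ge1/k$ for all $z\in C\cap D$.

By continuity of $T$, the union of these countably many sets is $\mathcal F(T)$. Condition (b) is closed in $(\lambda,y)$. So is (a), by a diagonal argument, because $C\cap kB$ is weakly compact and weakly metrizable and $D$ is weakly closed. Lemma 2 now shows that $\Sigma(T)$ is analytic. □

For the constructions, let $H$ be separable and infinite-dimensional. Identify it with the real space underlying complex $\ell^2$. For $\mu\in\mathbb C$ we then have
$$\|\mu x\|=|\mu|\|x\|,\qquad\langle\mu x,x\rangle=\operatorname{Re}\mu\,\|x\|^2.$$
Put
$$m(\mu)=\min\{L-|\mu|,\ 1-\operatorname{Re}\mu\},\qquad \Omega=\{\mu\in\mathbb C:m(\mu)>0\}.$$
The set $\Omega$ is open and convex, and $\Omega\cap\mathbb R=(-L,1)$. By Lemma 3, a $C^1$ map on $H$ is admissible if at every point
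$$DT=\mu I+E\quad\text{for some }\mu\in\Omega\text{ and }\|E\|\le m(\mu).\tag{1}$$

The idea is to let $T$ act as multiplication by a variable complex number. Demiclosedness can then fail only where this number approaches the real axis.

**Lemma 5.** *Let $(x_n)$ be bounded with no strongly convergent subsequence. Suppose that $Tx_n=\mu_nx_n+k_n$, where $(\mu_n)\subset\mathbb C$ is bounded and $(k_n)$ is relatively compact. If $\lambda x_n-Tx_n$ converges, then $\mu_n\to\lambda$.*

**Proof.** Otherwise, along a subsequence, $\mu_n\to\mu\ne\lambda$ and $k_n$ converges. Then $(\lambda-\mu)x_n$ converges, and hence so does $x_n$. □

The following transition is the familiar slow logarithmic spiral.

**Lemma 6.** *Let $\mu',\mu''\in\Omega$. If $b/a$ is sufficiently large, there is a smooth function $\mu:[0,\infty)\to[\mu',\mu'']$, equal to $\mu'$ on $[0,a]$ and to $\mu''$ on $[b,\infty)$, such that $x\mapsto\mu(\|x\|)x$ is admissible.*

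**Proof.** The function $m$ has a positive minimum $m_0$ on the segment $[\mu',\mu'']$. Traverse the segment so slowly in the variable $\log r$ that $r|d\mu/dr|\le m_0$. Then (1) holds. □

For $\ell\in(-L,1)$, write
$$\varepsilon(\ell)=m(\ell)/20,\qquad I(\ell)=[\ell-\varepsilon(\ell),\ell+\varepsilon(\ell)].$$
Countably many of these intervals cover $(-L,1)$.

**Proposition 2.** *Let $\ell\in(-L,1)$, $\varepsilon=\varepsilon(\ell)$, $\rho>0$ and $\|w\|\le\rho/10$. Let $G\subset I(\ell)\times\varepsilon\rho B$ be nonempty and closed. There is an admissible $C^\infty$ map $U:H\to H$, equal to $(\ell+i\varepsilon)x$ outside the shell $0.4\rho\le\|x\|\le1.6\rho$, with the following properties.*

- *(a) If $(x_n)$ is bounded, has no strongly convergent subsequence, and $\lambda x_n-Ux_n\to y$, then $(\lambda,y)\in G$.*
- *(b) If $(\lambda,y)\in G$ and $z\in\{0,w\}$, then some sequence in the shell satisfies $x_n\rightharpoonup z$ and $\lambda x_n-Ux_n\to y$.*

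**Proof.** *Step 1. Construction.* Take a countable dense subset of $G\times\{0,w\}$. List it as $(\lambda_j,y_j,w_j)$, with every element repeated infinitely often. Choose mutually orthogonal subspaces of complex dimension two. In the $j$th one, choose a unit vector $e_j$ such that $e_j$ and $ie_j$ are orthogonal to $y_j$. Put $c_j=\rho e_j+w_j$.

Fix a smooth radially nonincreasing function $\chi:H\to[0,1]$, supported in $\frac12B$, with $\|\nabla\chi\|\le4$ and with $\chi(x)=1$ only at $x=0$. Set
$$\chi_j(x)=\chi((x-c_j)/\rho).$$
The supports of the $\chi_j$ lie in the shell and are uniformly separated, since $\|c_j-c_k\|\ge(\sqrt2-0.1)\rho$ for $j\neq k$. Define
$$\mu(x)=\ell+i\varepsilon+\sum_j\chi_j(x)(\lambda_j-\ell-i\varepsilon),\qquad Ux=\mu(x)x-\sum_j\chi_j(x)y_j.$$
We have $|\mu(x)-\ell|\le\varepsilon$, and so
$$\|DU-\ell I\|\le\varepsilon+\frac4\rho\,(2\varepsilon\cdot1.6\rho+\varepsilon\rho)<m(\ell).$$
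By (1), $U$ is admissible. Note also that
$$\operatorname{Im}\mu(x)=\varepsilon\Big(1-\sum_j\chi_j(x)\Big).\tag{2}$$

*Step 2. Proof of (b).* Choose $j_n\to\infty$ with $w_{j_n}=z$ and $(\lambda_{j_n},y_{j_n})\to(\lambda,y)$. Then $c_{j_n}\rightharpoonup z$ and
$$\lambda c_{j_n}-Uc_{j_n}=(\lambda-\lambda_{j_n})c_{j_n}+y_{j_n}\to y.$$

*Step 3. Proof of (a).* After passing to a subsequence, one of two cases holds.

*Case 1. The sequence meets at most one of the supports.* Lemma 5 gives $\mu(x_n)\to\lambda\in\mathbb R$. By (2), $\chi_j(x_n)\to1$ for one fixed $j$. Hence $x_n\to c_j$, which is excluded.

*Case 2. We have $x_n\in\operatorname{supp}\chi_{j_n}$ with $j_n\to\infty$.* Then
$$(\lambda-\mu(x_n))x_n+\chi_{j_n}(x_n)y_{j_n}\to y.\tag{3}$$
Let $\Pi_n$ be the orthogonal projection onto $\mathbb Ce_{j_n}$. We have
$$\Pi_ny_{j_n}=0,\qquad \Pi_ny\to0,\qquad \|\Pi_nx_n\|\ge0.4\rho.$$
Applying $\Pi_n$ to (3) therefore gives $\mu(x_n)\to\lambda$. By (2), $\chi_{j_n}(x_n)\to1$. It follows that $\lambda_{j_n}\to\lambda$, and (3) gives $y_{j_n}\to y$. Since $G$ is closed, $(\lambda,y)\in G$. □

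**Theorem 1.** *Let $H$ be separable and infinite-dimensional, and let $L\ge1$. A set $F\subset\mathbb R\times H$ equals $\mathcal F(T)$ for some $L$-Lipschitz pseudocontraction $T:H\to H$ if and only if $F$ is an $F_\sigma$ set contained in $(-L,1)\times H$. The map $T$ can be chosen of class $C^\infty$.*

**Proof.** Necessity follows from Proposition 1, since $N_H(p)=\{0\}$. For $F=\emptyset$, take $T=0$. Assume now that $F\neq\emptyset$.

*Step 1. Construction.* Write $F=\bigcup_{k\ge1}G_k$, where each $G_k$ is nonempty, closed, bounded and contained in some $I(\ell_k)\times H$. Repetitions are allowed. Put $\varepsilon_k=\varepsilon(\ell_k)$ and $\mu_k=\ell_k+i\varepsilon_k$, and fix a unit vector $w$.

Choose $10\le\rho_1<\rho_2<\cdots$, tending to infinity so quickly that

- $G_k\subset I(\ell_k)\times\varepsilon_k\rho_kB$;
- Lemma 6 joins $\mu_k$ to $\mu_{k+1}$ between the radii $2\rho_k$ and $\rho_{k+1}/3$.

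Let $U_k$ be given by Proposition 2 for $\ell_k,\rho_k,w,G_k$. Set $T=U_1$ on $2\rho_1B$. For $k\ge2$, set $T=U_k$ on $\rho_k/3\le\|x\|\le2\rho_k$. On the annuli in between, use the maps of Lemma 6. The resulting map is smooth and admissible.

*Step 2. $F\subset\mathcal F(T)$.* Let $(\lambda,y)\in G_k$. The operator $\lambda I-T$ takes the different values $0$ and $(\lambda-\mu_1)w$ at the points $0$ and $w$. At least one of these values differs from $y$. Proposition 2(b) then supplies a witness.

*Step 3. $\mathcal F(T)\subset F$.* A witness for $(\lambda,y)$ is bounded, so it has a subsequence in a single region of Step 1. This region is not a transition annulus, by Lemma 5, because $[\mu_k,\mu_{k+1}]$ does not meet $\mathbb R$. Proposition 2(a) thus gives $(\lambda,y)\in G_k$ for some $k$. □

On a proper subset of $H$, the value $\lambda=1$ can also occur.

**Theorem 2.** *Let $H$ be separable and infinite-dimensional, let $C$ have nonempty interior, and let $L\ge1$. Put $J=(-L,1]$ if $L>1$ and some boundary point of $C$ is not a Kadec–Klee point. Otherwise, put $J=(-L,1)$. The spectra $\Sigma(T)$ of the $L$-Lipschitz pseudocontractions $T:C\to C$ are exactly the analytic subsets of $J$.*

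**Proof.** Necessity follows from Proposition 1, since only boundary points have nonzero normals.

Let $S\subset J$ be analytic. We may assume that $B\subset C$. If $1\in S$, fix a boundary point $p$ that is not a Kadec–Klee point, and put $R=\|p\|+1$. Otherwise, put $R=1$. Let
$$\tau=\frac1{2R},\qquad r=\frac1{4L},\qquad T_0=i\tau P_{RB}.$$
The map $T_0$ is nonexpansive and has range in $B$. On each bounded set it is multiplication by numbers that stay away from $\mathbb R$. By Lemma 5, it has no witnesses. We modify $T_0$ on $rB$ and, if $1\in S$, on $C\cap(p+rB)$. These two sets are disjoint.

*Step 1. Realizing $S\setminus\{1\}$.* Skip this step if the set is empty. Take an orthonormal family $(f_{j,k})_{j,k\ge1}$. The map
$$\alpha\mapsto\sum_{j\ge1}2^{-j/2}f_{j,\alpha_j}$$
is a homeomorphism of $\mathbb N^{\mathbb N}$ onto a closed subset of the unit sphere. By Lemma 2, $S\setminus\{1\}$ is therefore the union of the projections of a sequence of nonempty closed sets
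$$G_k^0\subset I(\ell_k)\times\partial B.$$
Define $\varepsilon_k$ and $\mu_k$ as in Theorem 1.

Choose $\rho_k\downarrow0$ so quickly that Lemma 6 joins $\mu_1$ to $i\tau$ between the radii $2\rho_1$ and $r$, and joins $\mu_{k+1}$ to $\mu_k$ between $2\rho_{k+1}$ and $\rho_k/3$. Apply Proposition 2 with $w=0$ and
$$G_k=\{(\lambda,\varepsilon_k\rho_ku):(\lambda,u)\in G_k^0\}.$$
Let $T=U_k$ on $\rho_k/3\le\|x\|\le2\rho_k$, use the transitions elsewhere in $rB\setminus\{0\}$, and put $T0=0$.

Then $\|Tx\|\le L\|x\|$ on $rB$, so $T$ is continuous and $T(rB)\subset B$. It is admissible on segments that avoid $0$, and hence on all of $rB$ by continuity. It agrees with $T_0$ on the sphere of radius $r$.

Every $(\lambda,y)\in G_k$ has $y\ne0$, so Proposition 2(b) gives a witness for it. Conversely, a witness in $rB$ is eventually bounded away from $0$. As in Theorem 1, its pair lies in some $G_k$.

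*Step 2. A local model for $\lambda=1$.* Suppose that $1\in S$. Let $\nu\in N_C(p)$ be a unit vector and put $h(z)=-\langle\nu,z\rangle$. Fix smooth functions $\gamma,\theta:[0,\infty)\to[0,1]$ such that

- $\gamma$ is nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$;
- $\theta$ is equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.

For small $b,\eta>0$, define on $\{h\ge0\}$
$$u(z)=b\gamma(\|z\|)+\eta\theta(\|z\|)h(z),$$
$$\Phi(z)=(1-u+iu^2)z-\tfrac\eta2\theta(\|z\|)\|z\|^2\nu .$$
Put $A=I-\Phi$. Both $\|DA\|$ and $\|\nabla u\|$ are $O(b+\eta)$. We can thus arrange that $\|DA\|\le L-1$ and $\|\nabla u\|\le1/4$.

For $\|z\|\le2$, the terms containing $\langle\nu,v\rangle\langle z,v\rangle$ cancel, and
$$\langle DA\,v,v\rangle=u\|v\|^2+b\gamma'(\|z\|)\frac{\langle z,v\rangle^2}{\|z\|}-2u\langle\nabla u,v\rangle\langle iz,v\rangle\ge0.$$
Here the middle term is zero near $z=0$, and the last term has modulus at most $u\|v\|^2$.

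For $\|z\|\ge2$, we have $DA=(b-ib^2)I+O(\eta)$. This operator is monotone once $\eta$ is small compared with $b$. Hence $\Phi$ is admissible on $\{h\ge0\}$.

For $\|z\|\ge3$, the map $\Phi$ is multiplication by $1-b+ib^2\in\Omega$. Use Lemma 6 to alter it in this region, so that $\Phi(z)=i\tau z$ for all large $\|z\|$.

*Step 3. Inserting the model.* For small $s>0$, set
$$Tx=i\tau p+s\Phi((x-p)/s),\qquad x\in C\cap(p+rB).$$
This agrees with $T_0$ when $\|x-p\|=r$, and $\|Tx\|\le\tau\|p\|+Lr\le1$.

Since $p$ is not a Kadec–Klee point and $C$ is convex, for every small $s$ there are unit vectors $z_n\rightharpoonup0$ with $x_n=p+sz_n\in C$. Then $u(z_n)\to0$, and so
$$(I-T)x_n\to(I-T)p+\tfrac{s\eta}2\nu.$$
Thus $(x_n)$ is a witness with $\lambda=1$.

On this patch, $Tx=\mu(x)x+k(x)$, where $k$ is bounded with finite-dimensional range. The only real number in the closure of the range of $\mu$ is $1$. By Lemma 5, every witness in the patch has $\lambda=1$.

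Finally, put $T=T_0$ on the rest of $C$. By Lemma 3, $T$ is admissible, and $T(C)\subset B\subset C$. Every witness has a subsequence in one of the regions considered above. Hence $\Sigma(T)=S$. □

We now treat $\lambda=1$ without assuming separability or interior points.

**Theorem 3.** *Let $C$ be a nonempty closed convex subset of any real Hilbert space, and let $L>1$. The following are equivalent.*

- *(i) $I-T$ is demiclosed for every continuous pseudocontraction $T:C\to C$.*
- *(ii) $I-T$ is demiclosed for every $L$-Lipschitz pseudocontraction $T:C\to C$.*
- *(iii) Every $p\in C$ with $N_C(p)\cap(C-C)\ne\{0\}$ is a Kadec–Klee point.*

**Proof.** The implication (i)⇒(ii) is immediate, and (iii)⇒(i) follows from Proposition 1(ii). Suppose that (iii) fails at $p$, and translate so that $p=0$. Choose $a,b\in C$ with $0\ne\nu=a-b\in N_C(0)$.

*Step 1. Construction.* Put
$$K=\tfrac12(C\cap B),\qquad h(x)=-\langle\nu,x\rangle,\qquad\psi(x)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,K)^2.$$
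The function $\psi$ is convex and nonnegative, with $\nabla\psi=P_K$. By Lemma 4, $V=hP_K+\psi\nu$ is monotone on $C$.

On $C\cap2B$, let $c$ bound $h$, $\psi$ and the Lipschitz constant of $V$. Choose $\eta>0$ with $\eta c\le\min\{1/4,L-1\}$. With $Q=P_{2B}$, define
$$T=\tfrac12P_KQ+\tfrac12P_KP_B+\tfrac12a-\eta VQ.$$

*Step 2. $T$ is an admissible self-map.* For $x\in C$, we have $Qx\in C$ and
$$Tx=\big(\tfrac12-\eta h(Qx)\big)P_KQx+\tfrac12P_KP_Bx+\big(\tfrac12-\eta\psi(Qx)\big)a+\eta\psi(Qx)\,b.$$
Since $2K\subset C$, this is a nonnegative combination of points of $C$ with total weight at most one. As $0\in C$, it follows that $Tx\in C$.

The Lipschitz constant of $T$ is at most $1+\eta c\le L$. On $C\cap2B$, the map $T$ is a nonexpansive map minus the monotone map $\eta V$, so it is pseudocontractive. For $\|x\|\ge2$, we have $P_B=\frac12Q$, so $T$ is $(\frac34+\eta c)$-Lipschitz and hence nonexpansive there. Lemma 3 shows that $T$ is admissible.

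*Step 3. A witness.* Since $0$ is not a Kadec–Klee point, convexity gives $s>0$ and $x_n\in K$ with $\|x_n\|=s$ and $x_n\rightharpoonup0$. Then
$$x_n-Tx_n=-\tfrac12a+\eta h(x_n)x_n+\tfrac{\eta s^2}2\nu\ \to\ -\tfrac12a+\tfrac{\eta s^2}2\nu.$$
The limit differs from $(I-T)0=-\frac12a$. Thus (ii) fails. □

**Remark 1.** Condition (iii) holds for balls, compact convex sets and closed affine subspaces. It fails for half-spaces of an infinite-dimensional space and for the positive cone of $\ell^2$. On these last sets, Browder's principle breaks down for pseudocontractions with Lipschitz constant arbitrarily close to $1$.

By Theorem 1, for $\lambda\in(-L,1)$ the operator $\lambda I-T$ can fail to be demiclosed at every point. This cannot happen for $\lambda=1$.

Call $E\subset H$ *porous* if there is $\varepsilon>0$ with the following property: for each $y\in E$ and all small $t>0$, some open ball of radius $\varepsilon t$, centred at distance $t$ from $y$, misses $E$. A countable union of porous sets is *$\sigma$-porous*, and is in particular meagre. The proof of part (i) below adapts the slicing argument used for monotone operators by Preiss and Zajíček [13].

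**Theorem 4.** *(i) For every continuous pseudocontraction $T:C\to C$ in any real Hilbert space, the set $\{y:(1,y)\in\mathcal F(T)\}$ is $\sigma$-porous.*

*(ii) If $H$ is separable and infinite-dimensional and $L>1$, this set is dense in $H$ for some $L$-Lipschitz pseudocontractive self-map of a closed convex cone.*

**Proof.** (i) Put $A=I-T$ and
$$X_k(y,\delta)=\{x\in C\cap kB:\|Ax-y\|<\delta\}.$$
Let $E_k$ be the set of $y$ such that $\operatorname{diam}X_k(y,\delta)>1/k$ for all $\delta>0$. A witness is bounded and not Cauchy, so the exceptional set lies in $\bigcup_kE_k$. We show that $E_k$ is porous with $\varepsilon=1/(64k^4)$.

Fix $y\in E_k$, and put
$$r=\lim_{\delta\downarrow0}\ \sup\{\|x\|:x\in X_k(y,\delta)\}\ge\frac1{2k}.$$
Choose $\delta$ such that $\|x\|<r+\varepsilon$ on $X_k(y,\delta)$. For $0<t<\delta/2$, pick $x\in X_k(y,\varepsilon t)$ with $\|x\|>r-\varepsilon$, and put $e=x/\|x\|$.

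Let $\|y'-y-te\|<\varepsilon t$ and $x'\in X_k(y',\varepsilon t)$. Then $x'\in X_k(y,\delta)$, so $\|x'\|\le\|x\|+2\varepsilon$. Also $\|Ax'-Ax-te\|\le3\varepsilon t$, so monotonicity gives $\langle e,x'-x\rangle\ge-6k\varepsilon$. Therefore
$$\|x'-x\|^2=\|x'\|^2-\|x\|^2-2\|x\|\langle e,x'-x\rangle\le16k^2\varepsilon=\frac1{4k^2}.$$
Hence $\operatorname{diam}X_k(y',\varepsilon t)\le1/k$, and $y'\notin E_k$.

(ii) Let $X=\ell^2$, fix a unit vector $\nu\in X$, and put $h=-\langle\nu,\cdot\rangle$ and $X_+=\{h\ge0\}$. Define
$$V(z)=h(z)\frac z{\|z\|}+\|z\|\nu+\langle\nu,z\rangle\nu,\qquad V(0)=0.$$
This map is positively homogeneous and $4$-Lipschitz. It is monotone on $X_+$ by Lemma 4. For a unit vector $e\perp\nu$ and $0\le\phi\le\pi/2$,
$$V(e\cos\phi-\nu\sin\phi)=e\sin\phi\cos\phi+\nu(\cos^2\phi-\sin\phi).\tag{4}$$
The curve (4) runs from $\nu$ to $-\nu$ through the open half-plane on the side of $e$. Hence $V(X_+)=X$. Formula (4) also shows that $I-\eta V$ maps $X_+$ into itself for $0<\eta\le1$.

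Take $\eta=\min\{1,(L-1)/4\}$. Identify $H$ with the orthogonal sum of countably many copies of $X$. Let $C=\{(z_j)\in H:z_j\in X_+\ \forall j\}$, and let $T$ act as $I-\eta V$ in each coordinate. Then $T$ is an admissible self-map of $C$.

Every finitely supported $y$ equals $(I-T)z$ for some finitely supported $z\in C$. Choose a coordinate $j$ outside the support of $z$, a number $t>0$, and an orthonormal sequence $e_n\perp\nu$. Writing a superscript for the coordinate, we have
$$z+te_n^{(j)}\rightharpoonup z,\qquad (I-T)\big(z+te_n^{(j)}\big)=y+\eta t\nu^{(j)}.$$
So all the points $y+\eta t\nu^{(j)}$ are exceptional, and they are dense in $H$. □

**Corollary 1.** *Let $H$ be separable and infinite-dimensional, and let $T$ range over the nonexpansive maps $H\to H$.*

- *(i) The sets $\{\lambda:\lambda I-T\text{ is not demiclosed at }0\}$ are exactly the $F_\sigma$ subsets of $(-1,1)$.*
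- *(ii) The sets of points at which $T$ itself is not demiclosed are exactly the $F_\sigma$ subsets of $H$.*
- *(iii) For some $C^\infty$ map $T$, the set $\Sigma(T)$ is not Borel.*

**Proof.** For (i) and (ii), take sections in Theorem 1. For (iii), apply Theorem 1 to a closed subset of $[-\frac12,\frac12]\times\partial B$ with non-Borel projection. Such a set exists by Lemma 2 and the embedding in Step 1 of Theorem 2. □

**Remark 2.** We have not classified the sets $\Sigma(T)$ when $C$ has empty interior. Nor have we determined exactly which $\sigma$-porous sets occur in Theorem 4.

## 4. Applications

We return to the operators used in [7].

**Remark 3.** The printed form of [7, Lemma 4(ii)] holds for all continuous pseudocontractive self-maps of $C$ if and only if the closed bounded subsets of $C$ are compact.

In that case, weak and strong convergence of sequences in $C$ coincide. Otherwise, there are $x_n\rightharpoonup p$ in $C$ with $\|x_n-p\|\ge s>0$, and a point $q\in C$ with $\|q-p\|=s$. The nonexpansive map
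$$Tx=p+\min\{\|x-p\|/s,\,1\}(q-p)$$
satisfies $Tx_n=q\ne Tp$. The place where [7] applies the lemma is unaffected, because it needs only $(1,0)\notin\mathcal F(T)$.

For $0<\alpha<1$, an operator $T$ is $\alpha$-strictly pseudocontractive exactly when $N=\alpha I+(1-\alpha)T$ is nonexpansive. Moreover,
$$(1-\alpha)(\lambda I-T)=(\alpha+(1-\alpha)\lambda)I-N.$$
Theorem 1 with $L=1$ therefore gives the following.

**Corollary 2.** *Let $H$ be separable and infinite-dimensional. The sets $\mathcal F(T)$ of the $\alpha$-strict pseudocontractions $T:H\to H$ are exactly the $F_\sigma$ subsets of $\left(-\frac{1+\alpha}{1-\alpha},1\right)\times H$.*

The algorithm of [7] uses $T_\delta=(1-\delta)I+\delta T$ and the Ishikawa operator $TT_\delta$, with $\delta<1/(\sqrt{1+L^2}+1)$. If $\delta L<1$, then $I-TT_\delta$ is demiclosed at zero, by [7, (34)] and Proposition 1. At other points, the two operators behave differently.

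**Theorem 5.** *Let $H$ be separable and infinite-dimensional, let $C$ have nonempty interior, and let $T$ range over the $L$-Lipschitz pseudocontractions $C\to C$.*

- *(i) The sets $\{\delta\in(0,1]:T_\delta\text{ is not demiclosed}\}$ are exactly the analytic subsets of $(\frac1{1+L},1]$. In particular, $T_\delta$ is demiclosed throughout the parameter range of [7].*
- *(ii) If $L>1$, then for each $\delta\in(0,1)$ there is a map $T$ for which $I-TT_\delta$ is not demiclosed.*

**Proof.** (i) We have $T_\delta=-\delta(\lambda I-T)$ with $\lambda=1-1/\delta$. Apply Theorem 2.

(ii) Choose $\omega>0$ with $1+\omega^2<L^2$. For small $\varepsilon>0$, put
$$\mu_1=1-\varepsilon+i\omega,\qquad \zeta=1-\delta+\delta\mu_1,\qquad \mu_2=1/\zeta.$$
Then $\mu_1\in\Omega$. Also $\mu_2\in\Omega$, since $|\zeta|>1$ for small $\varepsilon$.

Fix a unit vector $v$. Choose a smooth function $\varphi$, supported in $(|\zeta|/2,2|\zeta|)$, with $\varphi(|\zeta|)\ne0$ and $|\varphi'|\le m(\mu_2)$. By (1) and Lemma 6, there are admissible maps $\Phi_1,\Phi_2$ with bounded supports such that
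$$\Phi_1(z)=\mu_1z\quad(\|z\|\le1),\qquad\Phi_2(z)=\mu_2z+\varphi(\|z\|)v\quad(\|z\|\le2|\zeta|).$$

We may assume that $2B\subset C$. Take a unit vector $c_1$, put $c_2=(1-\delta)c_1$, and define
$$Tx=s\Phi_1((x-c_1)/s)+s\Phi_2((x-c_2)/s).$$
For small $s>0$, the two terms are supported in disjoint balls, and $T$ is an admissible self-map of $C$.

Let $(e_n)$ be orthonormal and $x_n=c_1+se_n$. Then $x_n\rightharpoonup c_1$ and $T_\delta x_n=c_2+s\zeta e_n$. Consequently,
$$x_n-TT_\delta x_n=c_1-s\varphi(|\zeta|)v\ne c_1=c_1-TT_\delta c_1.$$
This completes the proof. □
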